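# On the Universality of Non-Reducible Multi-Player Control Problems and the Sharpness of their Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karl and Pörner showed that an elliptic Nash equilibrium problem with player-dependent observation sets is uniquely solvable if the regularization parameter $\alpha$ exceeds a number $\omega$, the offset. We study the limits of this condition for the Poisson equation on a square or cube, with unrestricted number of players, observation sets and spatially varying control bounds. A real matrix can be approximately realized in such games, on the scale $\omega$, if and only if its numerical range lies in an explicit parabola. As a consequence, games with $\alpha>\omega$ approximate every strongly monotone affine variational inequality on a finite-dimensional box. For each fixed ratio $\alpha/\omega<1$ the same holds without any monotonicity. For $\alpha\ge\omega$ we further show that solving $k$ single player control problems reduces the state error by the factor $(\omega/\alpha)^{k/2}$. In the worst case, no linear span acceleration of this scheme with bounded iterates does better.

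## 1. Introduction

We study a Nash equilibrium problem (NEP) in which $N$ players steer a common state $Su$, the solution of an elliptic equation with right hand side $u^1+\dots+u^N$. Player $\nu$ observes the state on a set $\Omega_\nu\subset\Omega$ and solves

$$
\min_{u^\nu\in L^2(\Omega)}\ \frac12\|Su-y_d^\nu\|^2_{L^2(\Omega_\nu)}+\frac\alpha2\|u^\nu\|^2_{L^2(\Omega)}\qquad\text{s.t.}\quad u_a^\nu\le u^\nu\le u_b^\nu. \tag{1.1}
$$

If all $\Omega_\nu$ agree, the game is equivalent to one convex control problem [6, Proposition 3.10]. Karl and Pörner [7] call the general case non-reducible. With $Z:=\bigcup_\nu\Omega_\nu$ and the solution operator $S_0$ of the elliptic equation, they introduce the *offset*

$$
\omega:=\frac14\sum_{\nu=1}^N\|\chi_{Z\setminus\Omega_\nu}S_0\|^2_{L^2(\Omega)\to L^2(\Omega)}. \tag{1.2}
$$

For $\alpha>\omega$ they prove unique solvability and local superlinear convergence of a semi-smooth Newton method [7, Theorems 2.2 and 4.4]. Ramos [11] proves uniqueness for parabolic games with sufficiently large control costs. The non-uniqueness results of Christof and Hafemeyer [2] concern a single player and need a non-affine control-to-state map. We are not aware of a published lower bound that matches (1.2).

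The offset comes from Young's inequality, and its derivation uses nothing about the differential equation. One might therefore expect much stronger statements for the Poisson equation, whose solution operator is self-adjoint, compact and positivity preserving. We show that this expectation fails on the square and on the cube, for statements that are uniform in $N$, the observation sets and the control bounds.

Theorem 4.2 identifies all matrices that can be approximately realized in these games on the scale $\omega$. They are the matrices with numerical range in

$$
\Pi:=\{z\in\mathbb C:\ (\operatorname{Im}z)^2\le4(1+\operatorname{Re}z)\}.
$$

This leads to an abrupt transition at $\alpha=\omega$, see Theorem 4.3 and Corollary 4.4. Above the offset, the games reproduce all strongly monotone affine variational inequalities on finite-dimensional boxes to any accuracy. At any fixed fraction of the offset they reproduce all affine variational inequalities on such boxes. In particular, no smaller absolute constant can replace $1/4$ in (1.2).

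The offset is also the exact parameter away from this transition. By Lemma 5.1, for $\alpha>\omega$ the NEP can be solved through a sequence of single player problems, with convergence factor $\sqrt{\omega/\alpha}$. Theorem 5.2 gives a matching lower bound, including the leading constant, for linear span accelerations with bounded iterates.

Our games have only two distinct observation sets, both finite unions of balls, but they have many players. Lemma 2.2 shows that this cannot be avoided near the transition. The construction is inspired by the nullators and norators of circuit theory [1]. Realization theorems of a similar flavor are known for networks that can be designed freely [9], whereas here the differential operator and the domain are fixed.

The paper is organized as follows. Section 2 fixes the setting and collects the restrictions imposed by the offset. Section 3 contains the construction, from which we derive universality in Section 4. Section 5 treats the reduction to single player problems, and Section 6 gives two examples below the offset.

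## 2. The Offset

In this section we fix notation and derive two estimates that hold for all observation sets.

**2.1. Problem Setting.** Throughout, $\Omega=(-1,1)^n$ with $n\in\{2,3\}$, $N\ge2$ and $\alpha>0$. The operator $S_0:=(-\Delta)^{-1}$ carries homogeneous Dirichlet conditions. It is self-adjoint and compact on $L^2(\Omega)$, and bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$. We set $U:=L^2(\Omega)^N$ and $Su:=S_0\sum_\nu u^\nu$.

The sets $\Omega_\nu$ are measurable with characteristic functions $\chi_\nu$. The functions $y_d^\nu$ and $u_a^\nu\le u_b^\nu$ belong to $L^2(\Omega)$, and $U_{\rm ad}=\prod_\nu U^\nu_{\rm ad}$ is the resulting box. Functions on subsets of $\Omega$ are extended by zero. Norms without index are $L^2$ norms or operator norms, $P$ denotes a metric projection, and $e_1,\dots,e_d$ are the unit vectors of $\mathbb R^d$.

Define $\mathcal M,F\colon U\to U$ by

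$$
(\mathcal Mu)^\nu:=S_0\chi_\nu Su,\qquad F^\nu(u):=\alpha u^\nu+(\mathcal Mu)^\nu-S_0\chi_\nu y_d^\nu .
$$

By convexity, $\bar u\in U_{\rm ad}$ is an equilibrium of (1.1) if and only if

$$
(F(\bar u),u-\bar u)\ge0\qquad\forall u\in U_{\rm ad}. \tag{2.1}
$$

If $F$ is strongly monotone, then (2.1) has exactly one solution [8].

**2.2. Restrictions Imposed by the Offset.** Put $\mathcal Du:=\sum_\nu\chi_{Z\setminus\Omega_\nu}S_0u^\nu$. The decomposition used in [7] reads

$$
(\mathcal Mu,u)=\|\chi_ZSu\|^2-(\chi_ZSu,\mathcal Du),\qquad\|\mathcal D\|\le2\sqrt\omega. \tag{2.2}
$$

It remains valid for complex-valued $u$. We write $W(T)$ for the numerical range of $T$, that is, the set of all $(Tu,u)$ with complex $u$ of norm one. Parabolic enclosures such as the following are classical, see for instance [3].

**Lemma 2.1.** *If $\omega>0$, then $W(\omega^{-1}\mathcal M)\subset\Pi$.*

*Proof.* By (2.2), each point of this numerical range has the form $z=t^2-\zeta$ with $t\ge0$ and $|\zeta|\le2t$. Hence

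$$
4(1+\operatorname{Re}z)-(\operatorname{Im}z)^2\ge4+|\zeta|^2-4\operatorname{Re}\zeta-(\operatorname{Im}\zeta)^2=(2-\operatorname{Re}\zeta)^2\ge0.\qquad\square
$$

For fixed $N$ the condition $\alpha>\omega$ can be relaxed slightly.

**Lemma 2.2.** *If $\alpha\ge(1-\frac1{4N})\omega$, then (1.1) has exactly one equilibrium.*

*Proof.* Let $x\in Z$ belong to exactly $i$ observation sets, and put $y:=((S_0u^\mu)(x))_\mu\in\mathbb R^N$. We use the elementary inequality $(p\cdot y)(q\cdot y)\ge\frac12(p\cdot q-|p||q|)|y|^2$ with $p=(1,\dots,1)$ and $q=(\chi_\nu(x))_\nu$. It bounds the integrand of $(\mathcal Mu,u)=\int_Z(p\cdot y)(q\cdot y)\,dx$ from below by

$$
-\frac12(\sqrt{Ni}-i)|y|^2\ge-\frac{\beta_N}4(N-i)|y|^2,\qquad\beta_N:=\frac{2\sqrt{N-1}}{\sqrt N+\sqrt{N-1}}.
$$

Since $N-i=\sum_\nu\chi_{Z\setminus\Omega_\nu}(x)$, integration gives

$$
(\mathcal Mu,u)\ge-\frac{\beta_N}4\sum_{\nu,\mu}\|\chi_{Z\setminus\Omega_\nu}S_0u^\mu\|^2\ge-\beta_N\omega\|u\|^2.
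$$

Finally $1-\beta_N=(\sqrt N+\sqrt{N-1})^{-2}>\frac1{4N}$, so $F$ is strongly monotone. $\square$

## 3. Construction of the Games

In this section we build games in which the players $2,\dots,N$ turn the control of the first player into an almost arbitrarily prescribed observed state. Since they are many, they can act at almost no cost. They act near finitely many points and drive the state to zero near equally many other points. The position of these points encodes a given matrix.

**3.1. Nested Games.** A *nested game* consists of $N$, $\alpha$, observation sets

$$
\Omega_1\subset\Omega_2=\dots=\Omega_N=Z,
$$

and a set $\Omega_c\subset\Omega$ to which the controls $u^2,\dots,u^N$ are restricted. Desired states and bounds will be added later. With $D:=Z\setminus\Omega_1$ the offset is $\omega=\frac14\|\chi_DS_0\|^2$.

We write $u=(v,w)$ with $v=u^1$ and $w=(u^2,\dots,u^N)\in L^2(\Omega_c)^{N-1}$. Then $\chi_ZSu=\mathcal Av+\mathcal Cw$, where

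$$
\mathcal Av:=\chi_ZS_0v,\qquad\mathcal Cw:=\chi_ZS_0\sum_{\nu\ge2}u^\nu .
$$

If $y_d^\nu=0$ for $\nu\ge2$, the optimality conditions of these players are those for minimizing

$$
w\mapsto\tfrac12\|\mathcal Av+\mathcal Cw\|^2+\tfrac\alpha2\|w\|^2. \tag{3.1}
$$

Without bounds, their response is $\mathcal Rv$, the observed state is $\mathcal Lv$, and the first component of $\mathcal M(v,\mathcal Rv)$ is $\mathcal Kv$, where

$$
\mathcal R:=-(\alpha+\mathcal C^*\mathcal C)^{-1}\mathcal C^*\mathcal A,\qquad\mathcal L:=\mathcal A+\mathcal C\mathcal R,\qquad\mathcal K:=S_0\chi_1\mathcal L .
$$

From $\mathcal C^*\mathcal L=-\alpha\mathcal R$ we get $\mathcal A^*\mathcal L=\mathcal L^*\mathcal L+\alpha\mathcal R^*\mathcal R$. Since $\chi_1=\chi_Z-\chi_D$, this yields

$$
\mathcal K=\mathcal L^*\mathcal L+\alpha\mathcal R^*\mathcal R-(\chi_DS_0)^*\mathcal L. \tag{3.2}
$$

**Definition 3.1.** A *box embedding* is a map $H\colon\mathbb R^d\to L^2(\Omega)$, $H\xi=\sum_j\xi_jh_j$, with $h_j\ge0$, $\|h_j\|=1$ and $h_ih_j=0$ for $i\ne j$.

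A box embedding is an isometry and respects box constraints, in the sense that

$$
P_{[Ha,Hb]}H=HP_{[a,b]}\qquad\text{for }a\le b\text{ in }\mathbb R^d. \tag{3.3}
$$

**3.2. Point Sources and Point Observations.** Let $g$ be the Green's function of $\Omega$, let $g_x:=g(x,\cdot)$, and let $\Gamma$ be the fundamental solution of $-\Delta$. Recall that $g$ is symmetric and that $g(x,z)-\Gamma(x-z)$ is smooth on $\Omega\times\Omega$ and harmonic in each variable. Since $n\le3$, the map $x\mapsto g_x$ is continuous into $L^2(\Omega)$, and $(S_0v)(x)=(g_x,v)$.

Let $\mathbf n$ be the first unit vector of $\mathbb R^n$ and $\Sigma:=\{x\in\Omega:x\cdot\mathbf n=0\}$. The words *even* and *odd* refer to reflection in $\Sigma$. Reflecting both arguments leaves $g$ unchanged. For a finite set $X$ we write $y(X)$ for the vector of values of $y$ on $X$.

**Lemma 3.1.** *For $d\in\mathbb N$ and $\delta>0$ there are distinct points $x_1,\dots,x_d\in\Sigma$ and a box embedding $H$ with $\big\|g_{x_j}/\|g_{x_j}\|-h_j\big\|\le\delta$ for all $j$.*

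*Proof.* Let $x(s):=(0,\dots,0,s-1)$. For small $s>0$ consider the half-space Green's function

$$
\gamma_s:=\Gamma(\cdot-x(s))-\Gamma(\cdot-x(-s)).
$$

It vanishes on the face of $\Omega$ that contains $x(0)$, and it is $O(s)$ uniformly outside any fixed neighborhood of $x(0)$. The maximum principle gives $|g_{x(s)}-\gamma_s|\le cs$ in $\Omega$.

As $s\to0$, the quotient $\gamma_s(z)/s$ converges pointwise to a positive multiple of $(z_n+1)|z-x(0)|^{-n}$. This function is not in $L^2(\Omega)$, because $n\ge2$. By Fatou's lemma, $\|g_{x(s)}\|/s\to\infty$. Hence the norm of $g_{x(s)}/\|g_{x(s)}\|$ outside any fixed ball around $x(0)$ tends to zero.

We can thus choose $s_1>s_2>\dots$ and radii $1=r_0>r_1>\dots$ alternately, such that $g_{x(s_j)}/\|g_{x(s_j)}\|$ has arbitrarily small norm outside the shell $r_j<|z-x(0)|<r_{j-1}$. Set $x_j:=x(s_j)$, and let $h_j$ be the normalized restriction of $g_{x_j}$ to this shell. $\square$

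The next lemma is the main step. We add point sources that cancel the state at equally many points, and this acts on the values at $x_1,\dots,x_d$ like a prescribed matrix.

**Lemma 3.2.** *Let $X=\{x_1,\dots,x_d\}\subset\Sigma$ consist of $d$ points, and let $L\in\mathbb R^{d\times d}$ and $\delta>0$. Then there are disjoint finite sets $O,E\subset\Omega\setminus X$ of equal cardinality with the following properties.*

*a) The matrix $(g(o,x))_{o\in O,x\in E}$ is invertible.*

*b) For $v\in L^2(\Omega)$, the unique function $y\in S_0v+\operatorname{span}\{g_x:x\in E\}$ with $y(O)=0$ satisfies*

$$
|y(X)-L\,(S_0v)(X)|\le\delta\|v\|.
$$

*c) There are $o_1,\dots,o_d\in O$ with $\|g_{o_j}-g_{x_j}\|\le\delta$.*

*Proof.* By density we may assume that $L$ is invertible.

*Step 1: mirror pairs.* For distinct $x,m\in\Sigma$, the mixed derivative $\partial_{\mathbf n,x}\partial_{\mathbf n,m}g(x,m)$ equals $c_n|x-m|^{-n}$, with $c_n>0$, plus a smooth function. Fix distinct points $m_j\in\Sigma\setminus X$, with $m_j$ so close to $x_j$ that the matrix of these derivatives at $(x_i,m_j)$ is strictly diagonally dominant. For small $\tau>0$ put

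$$
m_j^\pm:=m_j\pm\tau\mathbf n,\qquad\phi_j:=g_{m_j^+}-g_{m_j^-},\qquad\psi_j:=g_{m_j^+}+g_{m_j^-}.
$$

The $\phi_j$ are odd and hence vanish on $\Sigma$. The matrix $B:=(\partial_{\mathbf n}\phi_j(x_i))_{ij}$ is invertible for small $\tau$, since $B/(2\tau)$ tends to the matrix just considered.

As $\tau\to0$, the diagonal entries of $(g(m_i,m_j^+))_{ij}$ tend to infinity while the other entries stay bounded. So this matrix is invertible for small $\tau$, and its inverse tends to zero. We can therefore define

$$
\ell_i:=g_{x_i}-\sum_k\lambda_{ik}g_{m_k}\qquad\text{by requiring}\qquad\ell_i(m_j^+)=0\quad\text{for all }j,
$$

and $\lambda_{ik}\to0$ as $\tau\to0$. The $\ell_i$ are even, so they also vanish at all $m_j^-$. Writing $\ell$ and $\phi$ for the corresponding column vectors, we fix $\tau$ so small that

$$
|L(\ell,v)-L\,(S_0v)(X)|\le\tfrac\delta2\|v\|\qquad\forall v\in L^2(\Omega). \tag{3.4}
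$$

*Step 2: a cone of matrices.* Let $\Omega'$ be $\Omega$ without the points $x_j,m_j,m_j^\pm$. We claim that the convex cone generated by the matrices $\ell(z)\phi(z)^T$, $z\in\Omega'$, is all of $\mathbb R^{d\times d}$. Reflecting $z$ changes the sign of such a matrix, so the cone is a linear space. It remains to show that the $d^2$ functions $\ell_i\phi_j$ are linearly independent.

Suppose that $\sum_i\ell_i\tilde\phi_i=0$ on $\Omega'$, where $\tilde\phi_i=\sum_jc_{ij}\phi_j$. In a punctured ball around $x_i$, the product $\Gamma(\cdot-x_i)\tilde\phi_i$ then agrees with a function that is real analytic in the whole ball. Assume that $\tilde\phi_i$ does not vanish identically on some diameter of this ball. Then $\log|s|$ (for $n=2$) or $1/|s|$ (for $n=3$) is a quotient of two functions analytic at $s=0$. It would thus be asymptotic to $cs^k$ from both sides, with $c\ne0$ and $k\in\mathbb Z$, which is false.

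Hence $\tilde\phi_i$ vanishes near $x_i$, and by analyticity on the connected set $\Omega\setminus\{m_1^\pm,\dots,m_d^\pm\}$. The $\phi_j$ have distinct poles, so all $c_{ij}$ vanish. This proves the claim. In particular, there are distinct points $z_1,\dots,z_p\in\Omega'$ and numbers $t_l>0$ with

$$
\sum_{l=1}^pt_l\,\ell(z_l)\phi(z_l)^T=(I-L^{-1})B. \tag{3.5}
$$

*Step 3: the sets $O$ and $E$.* Since $g$ blows up on the diagonal, for small $\varepsilon>0$ there are points $z_l^\varepsilon$ with $g(z_l,z_l^\varepsilon)=1/(\varepsilon t_l)$ and $z_l^\varepsilon\to z_l$ as $\varepsilon\to0$. Set $o_i:=x_i+\varepsilon\mathbf n$ and

$$
O:=\{o_i\}_i\cup\{m_i\}_i\cup\{z_l\}_l,\qquad E:=\{m_j^+\}_j\cup\{m_j^-\}_j\cup\{z_l^\varepsilon\}_l .
$$

For small $\varepsilon$, both sets have $2d+p$ elements, the sets $O,E,X$ are pairwise disjoint, and c) holds. We write the functions in b) as

$$
y=S_0v+\varepsilon^{-1}\sum_ja_j\phi_j+\sum_jb_j\psi_j+\sum_ls_lg_{z_l^\varepsilon}.
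$$

The equations $y(o_i)=0$, $y(m_i)=0$, $\varepsilon y(z_l)=0$ form a square linear system for $(a,b,s)$. As $\varepsilon\to0$, its matrix converges, and its right hand side converges uniformly for $\|v\|\le1$. With $y_0:=S_0v+\sum_jb_j\psi_j+\sum_ls_lg_{z_l}$, the limit system is

$$
y_0(X)+Ba=0,\qquad y_0(m_i)=0,\qquad\phi(z_l)^Ta+s_l/t_l=0. \tag{3.6}
$$

Let $(a,b,s)$ solve (3.6). The symmetry of $g$ and $\ell_i(m_j^\pm)=0$ give

$$
y_0(x_i)=y_0(x_i)-\sum_k\lambda_{ik}y_0(m_k)=(\ell_i,v)+\sum_ls_l\ell_i(z_l).
$$

Inserting (3.6) and (3.5), we obtain

$$
y_0(X)=(\ell,v)-(I-L^{-1})Ba=(\ell,v)+(I-L^{-1})y_0(X),
$$

that is, $y_0(X)=L(\ell,v)$.

For $v=0$ this yields $a=0$ and then $s=0$. It also yields $b=0$, because the matrix $(\psi_j(m_i))=2(g(m_i,m_j^+))$ is invertible. Thus the limit system is nonsingular. Consequently a) holds for small $\varepsilon$, and the solutions converge to those of (3.6) uniformly for $\|v\|\le1$. Since $\phi_j(X)=0$, we get $y(X)\to L(\ell,v)$ in the same sense. Together with (3.4) this proves b). $\square$

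**3.3. From Points to Observation Sets.** We now replace the points by small balls.

**Theorem 3.3.** *Let $L\in\mathbb R^{d\times d}$ and $\beta,\eta>0$. Then there are a nested game with $\alpha=\beta\omega>0$, a box embedding $H$, a linear isometry $J\colon\mathbb R^d\to L^2(D)$ and a linear map $Y\colon\mathbb R^d\to L^2(\Omega_1)$ such that each of the operators*

$$
\omega^{-1/2}\mathcal L-JLH^*,\qquad\omega^{-1/2}\chi_DS_0-2JH^*,\qquad\mathcal R,\qquad S_0Y-H \tag{3.7}
$$

*has norm at most $\eta$. The sets $\Omega_1$, $D$ and $\Omega_c$ are finite unions of balls.*

*Proof.* We choose three parameters, in the order $\delta$ (small), $\kappa$ (large) and $N$ (large).

*Step 1: the points.* For $\delta\in(0,1)$ take $X$ and $H$ from Lemma 3.1. Put $\sigma_j:=\|g_{x_j}\|$ and $(\Lambda v)_j:=(S_0v)(x_j)/\sigma_j$. Then

$$
\|\Lambda-H^*\|\le\sqrt d\,\delta,\qquad1\le\|\Lambda\|\le1+\sqrt d\,\delta. \tag{3.8}
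$$

Apply Lemma 3.2 to the matrix $\frac12\operatorname{diag}(\sigma)L\operatorname{diag}(\sigma)^{-1}$, and define

$$
A_Ov:=(S_0v)(O),\qquad C_O:=(g(o,x))_{o\in O,x\in E},\qquad C_X:=(2g(x_j,x)/\sigma_j)_{j\le d,\,x\in E}.
$$

With a sufficiently small tolerance in that lemma, we have

$$
\|2\Lambda-C_XC_O^{-1}A_O-L\Lambda\|\le\delta,\qquad\|g_{o_j}/\sigma_j-h_j\|\le2\delta. \tag{3.9}
$$

*Step 2: the game.* Put $\varepsilon:=\kappa/(N-1)$. Around each $x\in O\cup X\cup E$ we place a ball $B_x$ of volume

$$
|B_o|=\kappa\varepsilon\quad(o\in O),\qquad|B_{x_j}|=4\varepsilon/\sigma_j^2,\qquad|B_x|=\varepsilon\quad(x\in E).
$$

For large $N$ these balls are disjoint and contained in $\Omega$. Let $\Omega_1$, $D$ and $\Omega_c$ be the unions of the balls around $O$, $X$ and $E$, respectively. Set $Z:=\Omega_1\cup D$ and $\alpha:=\beta\omega$.

Let $J_Z\colon\mathbb R^O\times\mathbb R^d\to L^2(Z)$ send each unit vector to the normalized characteristic function of its ball, and let $J$ be the restriction of $J_Z$ to $\mathbb R^d$. Let $J_E\colon\mathbb R^E\to L^2(\Omega_c)^{N-1}$ send the unit vector of $x$ to $\kappa^{-1/2}(\chi_{B_x},\dots,\chi_{B_x})$. All three maps are isometries. Finally put $Ye_j:=\chi_{B_{o_j}}/(\sigma_j|B_{o_j}|)$ and

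$$
A:=\begin{pmatrix}\sqrt\kappa A_O\\2\Lambda\end{pmatrix},\qquad C:=\begin{pmatrix}\sqrt\kappa C_O\\C_X\end{pmatrix}.
$$

*Step 3: the limit $N\to\infty$.* For fixed $\delta$ and $\kappa$ we claim that, in operator norm,

$$
\varepsilon^{-1/2}\mathcal A=J_ZA+o(1),\qquad\varepsilon^{-1/2}\mathcal C=\sqrt\kappa\,J_ZCJ_E^*+o(1). \tag{3.10}
$$

On each ball of $Z$, the function $\sqrt\varepsilon J_ZAv$ equals the value of $S_0v$ at the center. So the first relation follows from $|Z|=O(\varepsilon)$ and the continuity of $x\mapsto g_x$.

Likewise, $\sqrt{\varepsilon\kappa}\,J_ZCJ_E^*w$ arises from $\mathcal Cw$ by replacing both arguments of the kernel $g$ by the centers of their balls. Since $E$ is disjoint from $O\cup X$, this changes the kernel uniformly by $o(1)$. Moreover,

$$
\Big\|\sum_{\nu\ge2}u^\nu\Big\|_{L^1}\le\sqrt{(N-1)|\Omega_c|}\,\|w\|=\sqrt{\kappa\,\#E}\,\|w\|.
$$

Together with $|Z|=O(\varepsilon)$ this proves the second relation.

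From (3.10) we obtain

$$
\varepsilon^{-1/2}\chi_DS_0=2J\Lambda+o(1),\qquad\omega/\varepsilon\to\|\Lambda\|^2,\qquad\alpha/\varepsilon\to\hat\alpha:=\beta\|\Lambda\|^2>0. \tag{3.11}
$$

The operators $(\alpha/\varepsilon+\mathcal C^*\mathcal C/\varepsilon)^{-1}$ are therefore uniformly bounded, and we may insert (3.10) into the definitions of $\mathcal R$ and $\mathcal L$. With $R_\kappa:=-(\hat\alpha/\kappa+C^TC)^{-1}C^TA$ this gives

$$
\mathcal R=\kappa^{-1/2}J_ER_\kappa+o(1),\qquad\varepsilon^{-1/2}\mathcal L=J_Z(A+CR_\kappa)+o(1). \tag{3.12}
$$

Also $S_0Ye_j$, which is the mean of $g_x/\sigma_j$ over $x\in B_{o_j}$, tends to $g_{o_j}/\sigma_j$.

*Step 4: the limit $\kappa\to\infty$.* For fixed $\delta$, the invertibility of $C_O$ yields

$$
R_\kappa=-\big(C_O^TC_O+O(\kappa^{-1})\big)^{-1}\big(C_O^TA_O+O(\kappa^{-1})\big)=-C_O^{-1}A_O+O(\kappa^{-1}).
$$

Hence $\kappa^{-1/2}R_\kappa\to0$. The first block of $A+CR_\kappa$ is $O(\kappa^{-1/2})$, and the second block tends to $2\Lambda-C_XC_O^{-1}A_O$.

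By (3.8), (3.9), (3.11) and (3.12), the norm of each operator in (3.7) is thus at most $c\delta$ if first $\kappa$ and then $N$ is large. Here $c$ depends only on $d$ and $L$. It suffices to start with $c\delta\le\eta$. $\square$

## 4. Universality

We now apply Theorem 3.3, first to the operator $\mathcal M$ and then to the equilibria. From here on, $O(\eta)$ denotes a term of norm at most $c\eta$ for small $\eta$. The constant $c$ may depend on $\beta$ and on the finite-dimensional data, but not on the game.

**4.1. Realizable Matrices.** Inserting (3.7) into (3.2) gives

$$
\omega^{-1}\mathcal K=H(L^TL-2L)H^*+O(\eta). \tag{4.1}
$$

The following lemma is a special case of spectral factorization [12]. A short proof is given in the appendix.

**Lemma 4.1.** *Every $K\in\mathbb R^{d\times d}$ with $W(K)\subset\Pi$ can be written as $K=L^TL-2L$ with $L\in\mathbb R^{d\times d}$.*

**Theorem 4.2.** *For $K\in\mathbb R^{d\times d}$ the following statements are equivalent.*

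*a) $W(K)\subset\Pi$.*

*b) For all $\beta,\eta>0$ there are a nested game with $\alpha=\beta\omega$ and a box embedding $H$ such that $\|\omega^{-1}\mathcal K-HKH^*\|\le\eta$ and $\|\mathcal R\|\le\eta$.*

*c) $K$ is a limit of matrices $\omega^{-1}V^*\mathcal MV$, where $\mathcal M$ and $\omega>0$ belong to arbitrary games (1.1) and the $V\colon\mathbb R^d\to U$ are linear isometries.*

*Proof.* Statement a) implies b) by Lemma 4.1, Theorem 3.3 and (4.1).

Assume b) and put $V_0\xi:=(H\xi,\mathcal RH\xi)$. The components $\nu\ge2$ of $(\alpha+\mathcal M)V_0\xi$ vanish on $\Omega_c$, so

$$
V_0^*(\alpha+\mathcal M)V_0=H^*(\alpha+\mathcal K)H.
$$

As $\eta\to0$ with $\beta$ fixed, we have $V_0^*V_0\to I$ and therefore $\omega^{-1}V_0^*\mathcal MV_0\to K$. Thus c) holds with $V:=V_0(V_0^*V_0)^{-1/2}$.

Finally, c) implies a) by Lemma 2.1, because $\Pi$ is closed. $\square$

**4.2. Realizable Variational Inequalities.** Let $M\in\mathbb R^{d\times d}$ and $f,a,b\in\mathbb R^d$ with $a_j<b_j$ for all $j$. We consider the problem of finding $\bar\xi\in[a,b]$ with

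$$
(M\bar\xi-f)\cdot(\xi-\bar\xi)\ge0\qquad\forall\xi\in[a,b]. \tag{4.2}
$$

A solution is called *regular* if $(M\bar\xi-f)_j\ne0$ whenever $\bar\xi_j\in\{a_j,b_j\}$, and if the principal submatrix of $M$ for the remaining indices is invertible or empty.

**Theorem 4.3.** *Let $\beta>0$, and assume that*

$$
W(tM-\beta I)\subset\Pi\qquad\text{for some }t>0. \tag{4.3}
$$

*Then for every $\varepsilon>0$ there are an NEP (1.1) with $\alpha=\beta\omega$ and a box embedding $H$ with the following properties.*

*a) For each equilibrium $\bar u$ there is a solution $\bar\xi$ of (4.2) with $\|\bar u-(H\bar\xi,0,\dots,0)\|\le\varepsilon$.*

*b) If all solutions of (4.2) are regular, the assignment $\bar u\mapsto\bar\xi$ can be chosen as a bijection between the equilibria and the solutions.*

*Proof.* Write $K:=tM-\beta I=L^TL-2L$ by Lemma 4.1, and take the game of Theorem 3.3 with a small $\eta$. We choose

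$$
U^1_{\rm ad}:=[Ha,Hb],\quad y_d^1:=t\omega Yf,\qquad U^\nu_{\rm ad}:=\{|u^\nu|\le c_0\chi_{\Omega_c}\},\quad y_d^\nu:=0\quad(\nu\ge2).
$$

Each component of $\mathcal Rv$ equals $-\alpha^{-1}\chi_{\Omega_c}S_0\mathcal Lv$. So we can fix $c_0$, depending on the game, such that $\mathcal Rv$ is admissible for all $v\in U^1_{\rm ad}$. Since (3.1) is strictly convex, the equilibria are then exactly the pairs $(v,\mathcal Rv)$ with

$$
v=P_{[Ha,Hb]}\Psi(v),\qquad\Psi(v):=\alpha^{-1}(S_0y_d^1-\mathcal Kv). \tag{4.4}
$$

Similarly, (4.2) is equivalent to

$$
\xi=P_{[a,b]}\pi(\xi),\qquad\pi(\xi):=\xi-\tfrac t\beta(M\xi-f)=\beta^{-1}(tf-K\xi).
$$

By (3.7) and (4.1) we have $\Psi(v)=H\pi(H^*v)+O(\eta)$ on bounded sets. With (3.3) and the nonexpansiveness of the projection, we get on bounded sets

$$
\rho(v):=P_{[Ha,Hb]}\Psi(v)-HP_{[a,b]}\pi(H^*v)=O(\eta). \tag{4.5}
$$

a) Let $v$ solve (4.4), and put $\xi:=H^*v\in[a,b]$. Then (4.5) gives $\xi=P_{[a,b]}\pi(\xi)+O(\eta)$ and $v=H\xi+O(\eta)$. By compactness of $[a,b]$, the distance from $\xi$ to the solution set of (4.2) tends to zero with $\eta$, uniformly in $v$. Since $\mathcal Rv=O(\eta)$, the claim follows.

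b) Let $\bar\xi$ be a regular solution. Then $\gamma:=\min_j\operatorname{dist}(\pi_j(\bar\xi),\{a_j,b_j\})$ is positive. Let $\Theta$ be the diagonal matrix with $\Theta_{jj}=1$ if $a_j<\bar\xi_j<b_j$, and $\Theta_{jj}=0$ otherwise. For small $r>0$,

$$
P_{[a,b]}\pi(\xi)=\bar\xi-\beta^{-1}\Theta K(\xi-\bar\xi)\qquad\text{if }|\xi-\bar\xi|\le r.
$$

The matrix $I+\beta^{-1}\Theta K=I-\Theta+\frac t\beta\Theta M$ is invertible by regularity. Thus $\bar\xi$ is isolated, and (4.2) has finitely many solutions. Moreover, the operator $\mathcal B:=\mathrm{Id}+\beta^{-1}H\Theta KH^*$ has an inverse that is bounded independently of $H$.

On the ball $\|v-H\bar\xi\|\le r$, equation (4.4) is equivalent to

$$
v=H\bar\xi+\mathcal B^{-1}\rho(v).
$$

The map $\rho$ is continuous and compact. For small $\eta$, Schauder's theorem and (4.5) provide a solution at distance $O(\eta)$ from $H\bar\xi$.

Now let $v,v'$ be two solutions in this ball. Then $v-v'=-\alpha^{-1}\theta\,\mathcal K(v-v')$, where the measurable function $\theta\colon\Omega\to[0,1]$ is a difference quotient of the pointwise projection. Put

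$$
\varphi:=|\Psi(v)-H\pi(\bar\xi)|+|\Psi(v')-H\pi(\bar\xi)|,\qquad\text{so that}\quad\|\varphi\|\le c(r+\eta).
$$

At points where $\varphi<\gamma h_j$ we can take $\theta=\Theta_{jj}$. Hence $|\theta-\Theta_{jj}|h_j\le\varphi/\gamma$ almost everywhere, and $\|\theta H-H\Theta\|\le c(r+\eta)$. With (4.1) we obtain

$$
\|\mathcal B(v-v')\|\le c(r+\eta)\|v-v'\|,
$$

where $c$ does not depend on $r$ or $\eta$. For small $r$ and $\eta$ this forces $v=v'$.

We choose $r$ so small that, in addition, the balls belonging to different solutions are disjoint. For small $\eta$, part a) shows that every solution of (4.4) lies in one of them. $\square$

**Corollary 4.4.** *a) If $0<\beta<1$, then (4.3), and hence the conclusion of Theorem 4.3, holds for every matrix $M$.*

*b) Condition (4.3) holds for some $\beta>1$ if and only if $\xi^TM\xi\ge m|\xi|^2$ for some $m>0$ and all $\xi\in\mathbb R^d$. In this case it holds for all $0<\beta\le1+m^2/\|M\|^2$.*

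*Proof.* a) The number $-\beta$ is an interior point of $\Pi$, so every small $t$ will do.

b) Since $\operatorname{Re}z\ge-1$ on $\Pi$, condition (4.3) implies $t\,\xi^TM\xi\ge(\beta-1)|\xi|^2$. Conversely, let $t:=2m/\|M\|^2$ and $\beta\le1+m^2/\|M\|^2$. Every $z\in W(tM-\beta I)$ then satisfies

$$
(\operatorname{Im}z)^2\le t^2\|M\|^2=4m^2/\|M\|^2\le4(1-\beta+tm)\le4(1+\operatorname{Re}z).\qquad\square
$$

## 5. Reduction to a Sequence of Single Player Problems

In this section we show that the ratio $\omega/\alpha$ determines the worst-case speed of a natural reduction of (1.1) to single player problems.

**5.1. The Iteration and its Convergence.** Given $z\in L^2(Z)$, let every player observe all of $Z$, and extend $y_d^\nu$ from $\Omega_\nu$ to $Z$ by $z$. The resulting game is reducible. It is equivalent to the convex control problem

$$
\min_{u\in U_{\rm ad}}\ \frac12\|\chi_ZSu\|^2+\frac\alpha2\|u\|^2-\sum_{\nu=1}^N(S_0u^\nu,\chi_\nu y_d^\nu)-(\mathcal Du,z). \tag{5.1}
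$$

Denote its solution by $u[z]$, and put $\Phi(z):=\chi_ZSu[z]$. For $z=\chi_ZSu$, the optimality condition of (5.1) at $u$ is (2.1). Hence the equilibria are exactly the controls $u[\bar y]$ with $\bar y=\Phi(\bar y)$. The iteration $z_{k+1}=\Phi(z_k)$ belongs to the classical schemes that replace a nonsymmetric variational inequality by a sequence of symmetric ones, see [4].

**Lemma 5.1.** *The map $\Phi$ is Lipschitz continuous with constant $\sqrt{\omega/\alpha}$. In particular, let $\alpha\ge\omega$, let $\bar u$ be the equilibrium and put $\bar y:=\chi_ZS\bar u$. Then the iterates $z_{k+1}=\Phi(z_k)$ satisfy*

$$
\|z_k-\bar y\|\le(\omega/\alpha)^{k/2}\|z_0-\bar y\|. \tag{5.2}
$$

*Proof.* Put $e:=u[z]-u[z']$. Adding the two optimality conditions and using (2.2) gives

$$
\|\chi_ZSe\|^2+\alpha\|e\|^2\le(\mathcal De,z-z')\le2\sqrt\omega\,\|e\|\|z-z'\|\le\alpha\|e\|^2+\frac\omega\alpha\|z-z'\|^2.\qquad\square
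$$

**5.2. A Matching Lower Bound.** We call $z_0,\dots,z_k$ a *linear span sequence* if

$$
z_0=0,\qquad z_j\in\operatorname{span}\{\Phi(z_0),\dots,\Phi(z_{j-1})\}\quad(1\le j\le k).
$$

The coefficients may depend on the game in any way. This covers relaxation, Chebyshev and Anderson acceleration, and, for affine $\Phi$, GMRES applied to $z-\Phi(z)=0$. Lower bounds through Krylov spaces are classical for abstract operators, see [10]. The point here is that a Poisson game can produce a worst-case operator with exactly the norm allowed by Lemma 5.1.

**Theorem 5.2.** *Let $\beta\ge1$, $k\in\mathbb N$, $\varrho\ge1$ and $\varepsilon\in(0,1)$. Then there is an NEP (1.1) with $\alpha=\beta\omega$ and $\bar y\ne0$ such that every linear span sequence with $\|z_j\|\le\varrho\|\bar y\|$ for $j<k$ satisfies*

$$
\|z_k-\bar y\|\ge(1-\varepsilon)\,(\omega/\alpha)^{k/2}\,\|z_0-\bar y\|.
$$

*Proof.* Put $q:=\beta^{-1/2}\le1$, and choose $d\ge k+2$ so large that

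$$
\sum_{j=k}^{d-2}q^{2j}>(1-\varepsilon)^2q^{2k}\sum_{j=0}^{d-2}q^{2j}. \tag{5.3}
$$

Let $Q$ be the shift given by $Qe_j=e_{j+1}$ for $j<d$ and $Qe_d=0$. The matrix $L:=\sqrt\beta\,Q$ satisfies

$$
2L(\beta I+L^TL)^{-1}=qQ.
$$

Take the game of Theorem 3.3 for this $L$, with $y_d^1:=2\sqrt\alpha\,Ye_1$ and $y_d^\nu:=0$ for $\nu\ge2$.

We first minimize (5.1) over $L^2(\Omega)\times L^2(\Omega_c)^{N-1}$, without bounds. The linear terms involve only $v$. Hence $w=\mathcal Rv$ and $\mathcal Gv=S_0y_d^1+(\chi_DS_0)^*z$, where

$$
\mathcal G:=\alpha+\mathcal L^*\mathcal L+\alpha\mathcal R^*\mathcal R,\qquad\omega^{-1}\mathcal G=\beta+HL^TLH^*+O(\eta).
$$

Thus $\Phi(z)=Tz+r$, and (3.7) gives

$$
T=\mathcal L\mathcal G^{-1}(\chi_DS_0)^*=qJQJ^*+O(\eta),\qquad r=\mathcal L\mathcal G^{-1}S_0y_d^1=Je_2+O(\eta).
$$

Since $Q^d=0$, the inverse of $\mathrm{Id}-qJQJ^*$ has norm at most $d$. For small $\eta$ we conclude that

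$$
\bar y:=(\mathrm{Id}-T)^{-1}r=\sum_{j=0}^{d-2}q^jJe_{j+2}+O(\eta),\qquad T^jr=q^jJe_{j+2}+O(\eta)\quad(0\le j<k).
$$

Let $X_j:=\operatorname{span}\{r,\dots,T^{j-1}r\}$. As $\eta\to0$, the Gram matrix of $r,\dots,T^{k-1}r,\bar y$ converges, and its leading $k\times k$ block has an invertible limit. Therefore

$$
\operatorname{dist}(\bar y,X_k)^2\to\sum_{j=k}^{d-2}q^{2j},\qquad\|\bar y\|^2\to\sum_{j=0}^{d-2}q^{2j}.
$$

By (5.3) we can fix $\eta$ such that $\operatorname{dist}(\bar y,X_k)\ge(1-\varepsilon)q^k\|\bar y\|>0$.

It remains to add bounds. By the optimality conditions and the boundedness of $S_0\colon L^2\to L^\infty$, the minimizers above are uniformly bounded in $L^\infty$ for $\|z\|\le\varrho\|\bar y\|$. We impose $|u^1|\le c_0$ and $|u^\nu|\le c_0\chi_{\Omega_c}$ for $\nu\ge2$, with $c_0$ so large that all these minimizers are admissible. Then $\Phi(z)=Tz+r$ still holds on this ball. In particular, $\bar y$ is the observed state of an equilibrium, which is unique by Lemma 2.2. Induction gives $z_j\in X_j$ for $1\le j\le k$, and the claim follows. $\square$

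**Remark 1.** The proof shows that the restriction $\|z_j\|\le\varrho\|\bar y\|$ can be dropped if infinite control bounds are admitted.

## 6. Examples

We close with two examples below the offset. In both, $\beta\in(0,1)$ may be arbitrarily close to one.

**6.1. Example 1 – Arbitrarily Many Equilibria.** Let $M=-I$, $f=0$ and $[a,b]=[-1,1]^d$. The solution set of (4.2) is $\{-1,0,1\}^d$, and every solution is regular. Theorem 4.3 and Corollary 4.4 a) yield an NEP with $\alpha=\beta\omega$ and exactly $3^d$ equilibria. Hence [7, Theorem 2.2] becomes false if $1/4$ is replaced by any smaller constant independent of $N$. By Lemma 2.2, every such example needs $N>\frac1{4(1-\beta)}$ players.

**6.2. Example 2 – A Singular Newton Derivative.** Take the game of Theorem 4.2 b) for $d=1$ and $K=-1$. Keep its sets fixed, and let $\alpha$ vary in $[\beta\omega,\infty)$. The compact operator $\mathcal K$ depends continuously on $\alpha$. It stays bounded, because comparison with $w=0$ in (3.1) gives $\|\mathcal L\|\le\|\mathcal A\|$.

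The Leray–Schauder degree of an invertible compact linear perturbation of the identity is $(-1)^m$, where $m$ counts the negative eigenvalues with algebraic multiplicity. The degree is constant along continuous paths of such operators [5, §8].

At $\alpha=\beta\omega$, the operator $\mathrm{Id}+\alpha^{-1}\mathcal K$ is within $\eta/\beta$ of $\mathrm{Id}-\beta^{-1}HH^*$. So it has degree $-1$ if $\eta$ is small. For large $\alpha$ it has degree $1$. Hence, for some $\alpha>\beta\omega$, there is $v\ne0$ with $\alpha v+\mathcal Kv=0$.

The function $u_*:=(v,\mathcal Rv)$ is bounded. Choose $y_d^\nu=0$ for all $\nu$, and impose $|u^1|\le1$ and $|u^\nu|\le\chi_{\Omega_c}$ for $\nu\ge2$. Then all small multiples of $u_*$ are equilibria, and Lemma 2.2 shows that $\alpha<\omega$.

At these equilibria the inactive sets are $\mathcal I=(\Omega,\Omega_c,\dots,\Omega_c)$. The Newton derivative $\mathrm{Id}+\alpha^{-1}\chi_{\mathcal I}\mathcal M$ of [7] therefore annihilates $u_*$. The same holds for the augmented problem of [7], whose penalty term vanishes near $U_{\rm ad}$ for a zero multiplier and a large state bound. Thus no smaller absolute constant can replace $1/4$ in the convergence result [7, Theorem 4.4] either.

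**Remark 2.** The construction gives no upper bound on $N$, and its control bounds coincide on parts of $\Omega$. We make no sharpness claim for a fixed number of players, for prescribed observation sets, or for constant bounds.

## Appendix

*Proof of Lemma 4.1.* Put $K_0:=I+\frac12(K+K^T)$ and $K_1:=\frac12(K-K^T)$. It suffices to find a real matrix $C$ with

$$
C^TC=K_0,\qquad C^T-C=K_1,
$$

because $L:=I+C$ then satisfies $L^TL-2L=K$. We may assume that $W(K)$ lies in the interior of $\Pi$. Otherwise we treat $K+\varepsilon I$ and pass to a limit, using that $C^TC=K_0$ bounds $C$.

Let $p(s):=-s^2I+sK_1+K_0$. For a complex unit vector $\xi$ with $z=\xi^*K\xi$, and for real $\tau$, we have

$$
\xi^*p(i\tau)\xi=\tau^2-\tau\operatorname{Im}z+1+\operatorname{Re}z>0 .
$$

Since $p(-s)=p(s)^T$, exactly $d$ of the $2d$ roots of $\det p$ have negative real part. So the exponentially decaying real solutions of

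$$
-x''+K_1x'+K_0x=0\qquad\text{on }[0,\infty)
$$

form a space of dimension $d$.

Suppose that such a solution has $x(0)=0$, and extend it by zero to $\mathbb R$. Testing the equation with $x$ and using Plancherel's identity gives $\int\hat x^*p(i\tau)\hat x\,d\tau=0$, so $x=0$. Thus $x\mapsto x(0)$ is a bijection onto $\mathbb R^d$. By translation invariance, there is a real matrix $C$ such that all decaying solutions satisfy $x'=-Cx$. The differential equation then gives $K_0=(C+K_1)C$.

For two decaying solutions $x$ and $y$, the function $x'^Ty-x^Ty'+x^TK_1y$ has derivative zero and tends to zero. Evaluating it at $0$ yields $C+K_1=C^T$, and hence $K_0=C^TC$. $\square$
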